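\documentclass{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\Hn}{\mathcal{H}_n}
\newcommand{\pa}{\mathrm{par}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\title{Optimal State-Space Reduction for Pedigree Hidden Markov Models without Enumerating the States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact likelihoods on a pedigree with $n$ meioses come from a hidden Markov model (HMM) with $2^n$ states. Kirkpatrick and Kirkpatrick proposed an $O(n2^{2n})$ algorithm for merging these states optimally. They also asserted that the merged states are the orbits of the largest group of hypercube isometries preserving the emission probabilities. The existing general methods for finding either object take exponential time.

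We find the largest isometry group of an arbitrary pedigree in quasi-polynomial time, $\exp((\log n)^{O(1)})$. If the group has $\kappa$ orbits, we construct the optimally reduced HMM in time $\kappa\exp((\log n)^{O(1)})$, without enumerating the original states. Both algorithms rest on a structural theorem: whether an isometry preserves the emission probabilities is decided by statistics involving only three individuals and eight meioses at a time.

We also show that the optimal states need not be the orbits of an isometry group. For pedigrees with self-fertilization, the two state spaces can differ in size by an exponential factor. Our algorithms solve both problems whether or not their solutions agree.
\end{abstract}

\section{Introduction}

\paragraph{Motivation}
Linkage analysis and relationship testing rely on the probability of the genotypes observed in a family. With many linked sites, this probability is computed from the HMM of Lander and Green~\cite{LG}, whose hidden state records the outcome of every meiosis. Many states can often be merged without changing the likelihood. For this to help on a large pedigree, we must be able to construct the small model without first passing through the large one.

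\paragraph{The Problem Summary}
The hidden states are the vertices of an $n$-dimensional hypercube. We seek the coarsest partition of these vertices into \emph{ensembles} that preserves the Markov property and the emission probabilities. We also seek the largest group of isometries preserving the emission probabilities. The input is a pedigree of size $O(n)$, and the group has a generating set of polynomial size. The question is whether a factor of $2^n$ in the running time can be avoided.

\paragraph{Literature Review}
Donnelly~\cite{Donnelly} reduced the state spaces of several relationships by finding their symmetries by hand, and McPeek~\cite{McPeek} developed this approach for inference on pedigree structure. Particular families of isometries are easy to detect, including the founder isometries of Kruglyak et al.~\cite{Kruglyak} and the chain isometries of Geiger, Meek and Wexler~\cite{Geiger}. Browning and Browning~\cite{BB} posed the problem of finding all the isometries and solved it by a search over permutations.

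The closest work to ours is that of Kirkpatrick and Kirkpatrick~\cite{KK}. They state running times of $O(n2^{2n})$ for the optimal partition, and $O(nk_02^n)$ when an isometry group with $k_0$ orbits is already known. They assert that the partition and group problems have the same solution, and they ask whether the whole group can be found efficiently.

General-purpose methods give other exponential bounds. The lumping algorithms of Derisavi, Hermanns and Sanders~\cite{DHS} and of Valmari and Franceschinis~\cite{VF}, applied to the edges of the hypercube, find the optimal partition in $O(n^22^n)$ operations. Luks's method~\cite{Luks} finds the isometries of a function from its truth table in time $2^{O(n)}$. We know of no earlier subexponential algorithm for the group of a general pedigree, and no earlier general construction of the reduced HMM that runs in subexponential time when this group has few orbits.

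\paragraph{Our Contribution}
We construct, in polynomial time, a colored graph whose automorphism group is exactly the maximal isometry group of the pedigree. Babai's graph algorithms~\cite{Babai16,Babai19} then give this group in time $\exp((\log n)^{O(1)})$ (Theorem~\ref{thm:group}). They also let us construct the optimal HMM in time $\kappa\exp((\log n)^{O(1)})$, where $\kappa\le k_0$ is the number of orbits (Theorem~\ref{thm:ensemble}). There is no restriction on inbreeding, depth, or the choice of genotyped individuals. For a bounded number of generations, the quasi-polynomial factors become polynomial.

The main step is Theorem~\ref{thm:local}. Consider the number of distinct founder alleles carried by $j$ individuals, as a function on the hypercube. We prove that it is determined, among all real functions, by the distributions of its restrictions to subcubes of dimension at most $2j+2$. This is in the spirit of Chow's theorem that a Boolean threshold function is determined by its first-order statistics~\cite{Chow}, although the proof is different.

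Finally, we give a counterexample to Theorem~1 of~\cite{KK}, on which the equivalence asserted there depends. The equivalence itself fails if self-fertilization is allowed (Theorem~\ref{thm:gap}). We do not settle it for pedigrees with two sexes, and we never use it.

\section{Problem Description}

Each individual $v$ of a pedigree has two alleles, $v_0$ and $v_1$. An allele $e$ is either a \emph{founder allele} or is received from a parent $\pa(e)$, in which case we call $e$ a \emph{meiosis}. We permit $\pa(v_0)=\pa(v_1)$, which is self-fertilization. Let $M$ be the set of meioses, let $n=|M|$, and let $I$ be the set of genotyped individuals. We discard isolated individuals, so at most $2n$ remain. Fix an order of the individuals in which \emph{children come before their parents}. An individual is not counted among its own ancestors.

An \emph{inheritance vector} is a point $x\in\Hn=\{0,1\}^M$. Under $x$, a meiosis $e$ with parent $q$ copies the allele $q_{x_e}$. Following these copies from an allele $e$ gives its \emph{lineage}, a sequence of alleles that begins with $e$ and ends at a founder allele, the \emph{origin} of $e$. We say that a lineage \emph{enters} the parent of each meiosis on it. It enters individuals in increasing order.

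A \emph{literal} is a pair $(e,b)\in M\times\{0,1\}$, and its complement is $(e,1-b)$. Identify $x$ with the set of literals $(e,x_e)$. An \emph{isometry} of $\Hn$ permutes the bits and complements some of them. Equivalently, it is a permutation of the literals that respects complements.

\subsection{Markov Property}

The hidden chain starts from the uniform distribution. Between adjacent sites, each bit flips independently with some probability $\theta\in(0,1/2)$. If $A$ is the adjacency matrix of $\Hn$, the transition matrix is
\begin{equation}\label{eq:transition}
P_\theta=e^{-n\tau}e^{\tau A},\qquad \theta=(1-e^{-2\tau})/2 .
\end{equation}
A partition $\{W_1,\dots,W_k\}$ has the \emph{Markov property} if, for all $\theta$, $i$ and $j$, the probability of moving from $x$ into $W_j$ is the same for every $x\in W_i$.

This says that the space of functions constant on each $W_i$ is invariant under every $P_\theta$. By~\eqref{eq:transition}, that is equivalent to invariance under $A$. Thus the Markov property holds exactly when the partition is \emph{equitable}: every vertex of $W_i$ has the same number $B_{ij}$ of neighbors in $W_j$. This equivalence is standard; see, for example,~\cite[Lemma~2]{Wilson}. We call $B$ the \emph{quotient matrix}. The orbits of any isometry group form an equitable partition.

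\subsection{Emission Property}

At a site, the founder alleles receive independent types from a common distribution supported on at least two types. We observe the unordered pair of types of each individual in $I$. A partition has the \emph{emission property} if vectors in the same set give the same distribution of observations.

For $J\subseteq I$, let $\nu_J(x)$ be the number of distinct origins of the $2|J|$ alleles of members of $J$. The next lemma describes the identity-by-descent graph of~\cite{KT} by these counts. Triples are included to distinguish a triangle from a star, as in Whitney's theorem on line graphs~\cite{Whitney}.

\begin{lem}\label{lem:triples}
Vectors $x$ and $y$ have the same emission distribution if and only if $\nu_J(x)=\nu_J(y)$ for all $J\subseteq I$ with $|J|\le3$.
\end{lem}
\begin{proof}
Take a type of frequency $\pi\in(0,1)$. All members of $J$ are homozygous for it with probability $\pi^{\nu_J(x)}$. Hence the emission distribution determines the counts.

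Conversely, let $F_i$ be the set of origins of the two alleles of $i$. By inclusion--exclusion, the given counts determine the size of every intersection of at most three sets $F_i$. In particular, they determine which of these sets are equal. Let $J\subseteq I$ be nonempty. If the sets $F_i$, $i\in J$, are all equal, the size of their intersection is known. Otherwise choose $i,j\in J$ with $F_i\ne F_j$, so that $|F_i\cap F_j|\le1$. The intersection over $J$ has size one if $|F_i\cap F_j\cap F_l|=1$ for every $l\in J$, and is empty otherwise. A second inclusion--exclusion gives the number of founder alleles carried by exactly the members of $J$. These numbers determine $(F_i)_{i\in I}$ up to renaming founder alleles, and therefore determine the emission distribution.
\end{proof}

\subsection{Example}\label{sec:example}

The founder and chain isometries can miss almost all of the available reduction. Take males $u_1,\dots,u_{h+1}$. For $j\le h$, let the parents of $u_j$ be half-siblings whose common father is a son of $u_{j+1}$. Add a child of $u_1$, let $u_{h+1}$ be a founder, and make every unspecified parent a new founder. The genotyped individuals are $u_{h+1}$ and the child of $u_1$. This pedigree has $h$ inbreeding loops and $n=8h+2$ meioses.

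The emission distribution depends only on whether the child's paternal lineage enters $u_{h+1}$. Passage from $u_j$ to $u_{j+1}$ is governed by five bits. One chooses a side of the loop, and each side has two bits that must both be correct for passage along that side. Different loops use different bits, and every loop must be passed.

We may therefore exchange the two bits on a side, exchange the sides while complementing the choice bit, permute the loops, and flip any unused bit. Up to these operations, a loop has nine states, given by the numbers of correct bits on its chosen and unchosen sides. There are at most $\binom{h+8}{8}$ orbits. In contrast, the founder and chain isometries preserve whether each particular loop can be passed, so they leave at least $2^h$ orbits.

\subsection{The State-Space Reduction Problem}

We use the names given to the two problems in~\cite{KK}.
\begin{description}
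\item[Maximum Isometry Group Problem] Find generators of the group $G$ of all isometries that preserve the emission distribution of every vector.
\item[Maximum Ensemble Problem] Find the partition with the fewest sets that has both the Markov property and the emission property.
\end{description}
By Lemma~\ref{lem:triples},
\begin{equation}\label{eq:G}
G=\{T \text{ an isometry}:\ \nu_J\circ T=\nu_J\text{ for all }J\subseteq I,\ |J|\le3\}.
\end{equation}

If two partitions have both properties, so does their finest common coarsening, because an intersection of $A$-invariant spaces is $A$-invariant. The maximum ensemble partition is therefore unique, as stated in~\cite{KK}, and every partition with both properties refines it. In particular, its sets are unions of orbits of $G$. We write $k$ for the number of ensembles and $\kappa\ge k$ for the number of orbits.

Listing the members of the ensembles would itself take $2^n$ steps. We instead output what the reduced HMM needs: a representative and the size of each ensemble, and the nonzero entries of the quotient matrix. We also provide a way to find the ensemble of any given vector.

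\section{Maximum Group Algorithm}

Let $f$ be a real function on $\Hn$ and let $U\subseteq M$. Fixing the bits outside $U$ gives a function on $\{0,1\}^U$, which we call a \emph{$U$-table} of $f$. The \emph{$U$-profile} of $f$ is the distribution of this table when the fixed bits are uniformly random. It determines the profile on every subset of $U$. The $\emptyset$-profile is the distribution of the values of $f$.

For a tuple of literals $\lambda=((e_1,b_1),\dots,(e_l,b_l))$ on distinct meioses, the \emph{profile of $f$ at $\lambda$} is the distribution of the function
\[
(t_1,\dots,t_l)\longmapsto f(x),\qquad x_{e_i}=b_i\oplus t_i ,
\]
with the other bits uniformly random. This is the $\{e_1,\dots,e_l\}$-profile written in the coordinates given by $\lambda$. Algorithm~\ref{alg:graph} stores the small profiles in a graph.

\begin{algorithm}[ht]
\caption{ProfileGraph, in polynomial time}\label{alg:graph}
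\begin{algorithmic}
\REQUIRE a pedigree and its genotyped individuals $I$
\ENSURE a vertex-colored graph $\Gamma$ with $O(n^8)$ vertices
\FORALL{tuples $\lambda$ of between one and eight literals on distinct meioses}
\STATE create a vertex $\lambda$
\STATE color it by its length and the profiles of $\nu_J$ at $\lambda$, indexed by $J\subseteq I$ with $1\le|J|\le3$
\ENDFOR
\STATE join each literal to its complement
\FORALL{tuples $\lambda$ of length at least two}
\STATE join $\lambda$ to the tuple obtained by deleting its last literal
\STATE join $\lambda$ to its last literal through a new vertex, colored by a marked copy of the color of $\lambda$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We first show that the colors can be computed, and then that they lose no information.

\begin{lem}\label{lem:compute}
Algorithm~\ref{alg:graph} runs in polynomial time.
\end{lem}
\begin{proof}
Fix $J$ and $U$ with $|J|\le3$ and $|U|\le8$. Place a token on each allele of a member of $J$, and on both alleles of $\pa(e)$ for each $e\in U$. There are at most $22$ tokens. Process the meioses outside $U$ in the order of the individuals to which they belong. At a meiosis $e$, draw its bit and move all tokens on $e$ to the allele that it copies.

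Each token finishes on the first allele of its lineage that is a founder allele or lies in $U$. The final positions determine the $U$-table of $\nu_J$: a lineage stopped at $e\in U$ resumes at the final position of the token that started on $\pa(e)_{x_e}$. The vector of positions is a Markov chain with at most $(4n)^{22}$ states, run for at most $n$ steps. All its probabilities are multiples of $2^{-n}$, so its final distribution can be computed exactly in polynomial time. There are polynomially many pairs $(J,U)$.
\end{proof}

An individual may have arbitrarily many children. The next lemma lets us treat all of their meioses together.

\begin{lem}\label{lem:junta}
Let $Z\subseteq M$, and suppose that every $Z$-table of $f$ or $g$ depends on at most $c$ bits. If $f$ and $g$ have the same $U$-profile whenever $U\subseteq Z$ and $|U|\le c$, then they have the same $Z$-profile.
\end{lem}
\begin{proof}
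Suppose not. Among the tables with different probabilities under the two $Z$-profiles, choose one, $\phi$, that depends on as many bits as possible. Let $U$ be the set of these bits, so $|U|\le c$, and regard $\phi$ also as a $U$-table.

A random $U$-table is obtained by drawing a $Z$-table $\psi$ and then fixing the bits of $Z\setminus U$ at random. If the result can be $\phi$, then $\psi$ depends on every bit of $U$. So either $\psi=\phi$, or $\psi$ depends on more bits than $\phi$. Tables of the second kind have equal probabilities for $f$ and $g$. Hence $\phi$ has different probabilities under the two $U$-profiles, a contradiction.
\end{proof}

Until the end of the proof of Theorem~\ref{thm:local}, fix a nonempty set $J\subseteq I$, put $\nu=\nu_J$, and let $f:\Hn\to\mathbb{R}$ satisfy
\begin{equation}\label{eq:hyp}
f\text{ and }\nu\text{ have the same $U$-profile whenever }|U|\le2|J|+2 .
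\end{equation}
An allele is \emph{active} at $x$ if it lies on the lineage of an allele of a member of $J$. Flipping the bit of an inactive meiosis does not change $\nu$. For an individual $p$, define
\[
M_p=\{e\in M:\pa(e)=p\},\qquad Z_p=M_p\cup(\{p_0,p_1\}\cap M).
\]
A lineage contains at most one member of $M_p$, so at most $2|J|$ members are active. Which ones are active depends only on the bits in the sets $M_q$ with $q$ before $p$.

\begin{lem}[Inactive Meioses]\label{lem:inactive}
Flipping the bit of an inactive meiosis does not change $f$. Moreover, $f$ and $\nu$ have the same $Z_p$-profile for every individual $p$.
\end{lem}
\begin{proof}
Take the individuals in order. Suppose that the first assertion holds for the alleles of individuals before $p$, which include all members of $M_p$. Fixing the bits outside $Z_p$ fixes the active members of $M_p$. The resulting tables of $f$ and $\nu$ depend only on these members and on $p_0,p_1$, hence on at most $2|J|+2$ bits. By Lemma~\ref{lem:junta}, the $Z_p$-profiles agree.

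Now let $p_b$ be a meiosis that is inactive at $x$. Then $p\notin J$, and all active members of $M_p$ have bit $1-b$. Every $Z_p$-table of $\nu$ is independent of the bit of $p_b$ when all bits of $M_p$ equal $1-b$. The same is therefore true for $f$. By induction, we can set the inactive bits of $M_p$ to $1-b$ without changing $f$, for either value of the bit of $p_b$. So flipping that bit at $x$ does not change $f$.
\end{proof}

It remains to study the active meioses. We need to know when a lineage can be steered into, or away from, the lineages of $J$. Working from parents to children, call an allele \emph{closed} if it is a meiosis whose parent is closed, and call an individual \emph{closed} if it belongs to $J$ or both of its alleles are closed. All other alleles and individuals are \emph{open}. Every lineage starting at a closed allele enters a member of $J$. An open individual lies outside $J$ and has an open allele.

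Fix $p\notin J$ and write $x=(u,z,w)$. Here $z$ consists of the bits in $M_p$, while $u$ and $w$ consist of the bits in the sets $M_q$ with $q$ before and after $p$, respectively. Let $C(u)$ be the set of active members of $M_p$. Let $S(u)$ consist of
\begin{itemize}
\item the active alleles of individuals before $p$ that are founder alleles or have a parent after $p$, and
\item both alleles of each member of $J$ after $p$.
\end{itemize}
Let $O=O(u,w)$ be the set of origins of the alleles in $S(u)$, and let $o_b=o_b(w)$ be the origin of $p_b$. Every lineage of a member of $J$ contains an allele of $S(u)$ or $C(u)$, and all these alleles are active. Therefore
\begin{equation}\label{eq:nu}
\nu(u,z,w)=\bigl|\,O\cup\{o_b: z_e=b\text{ for some }e\in C(u)\}\,\bigr| .
\end{equation}
No lineage starting in $S(u)$ contains $p_0$ or $p_1$, so $O$ does not depend on their bits.

\begin{lem}[Steering Lineages]\label{lem:steer}
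Let $p$ be open, and fix $u$ and $b\in\{0,1\}$.
\begin{enumerate}
\item[(a)] If $p_b$ is closed, then $o_b\in O$ for all $w$. If $p_b$ is open, then $o_b\notin O\cup\{o_{1-b}\}$ for some $w$.
\item[(b)] Suppose that $p_{1-b}$ is open and that, for some $w$, the lineage of $p_b$ enters a member of $J$. Then there is a $w$ with $o_b\in O$ and $o_{1-b}\notin O$.
\item[(c)] Suppose that no ancestor of $p$ is in $J$ and that $o_b\in O$ for some $w$. Then there is a $w$ with $o_b\in O$ and $o_{1-b}\notin O$. Moreover, $p_b$ is a meiosis, and for some $w$ flipping its bit changes whether $o_b\in O$.
\end{enumerate}
\end{lem}
\begin{proof}
A \emph{guide} $\sigma$ selects one allele of each individual after $p$, subject to one condition: at every open ancestor of $p$, the unselected allele is open. The condition can be met separately at each individual. Let $w_\sigma$ make every meiosis with a parent after $p$ copy the selected allele of that parent.

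If $p_a$ is open, its \emph{escape path} starts at $p_a$ and continues through the unselected allele of each individual it enters. By induction, all its alleles are open, and all individuals it enters are open ancestors of $p$. In particular, it enters no member of $J$, and so contains no allele of $S(u)$. Let $w_\sigma^a$ be obtained from $w_\sigma$ by flipping the bits on this path, which then becomes the lineage of $p_a$.

Under $w_\sigma$, a lineage starting in $S(u)\cup\{p_{1-a}\}$ consists of its first allele followed by selected alleles. It is therefore disjoint from the escape path, and is unchanged under $w_\sigma^a$. Consequently,
\begin{equation}\label{eq:escape}
\text{passing from $w_\sigma$ to $w_\sigma^a$ preserves $O$ and $o_{1-a}$, and gives }o_a\notin O\cup\{o_{1-a}\}.
\end{equation}

(a) The second assertion follows from~\eqref{eq:escape}. For the first, the lineage of a closed $p_b$ enters a member of $J$ after $p$, whose alleles are in $S(u)$.

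(b) By~\eqref{eq:escape} with $a=1-b$, it suffices to find a guide with $o_b\in O$ under $w_\sigma$. If $p_b$ is closed, any guide will do. Otherwise, the given lineage contains a closed allele other than $p_b$. Follow it until it first enters an individual $q$ that has a closed allele. It enters $q$ through an open allele, so $q$ is open. At the individuals entered before $q$, both alleles are open, and we select the one on the lineage. At $q$ we select the closed allele, whose mate is open. These choices extend to a guide. Under $w_\sigma$ the lineage of $p_b$ contains a closed allele, so $o_b\in O$.

(c) All alleles of $p$ and of its ancestors are now open, so every selection is a guide. Choose $w$ and $s\in S(u)$ such that $s$ and $p_b$ have the same origin. Neither lies on the lineage of the other, since $S(u)$ contains no allele of $p$ or of an ancestor of $p$. Thus both are meioses, and their lineages enter a common individual. Let $q$ be the first one. The individuals entered by the two lineages before $q$ are distinct, so one guide $\sigma$ can follow both lineages up to $q$. Under $w_\sigma$ both pass through the selected allele of $q$, which gives $o_b\in O$. The first assertion now follows from~\eqref{eq:escape}.

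Under $w_\sigma^b$ we have $o_b\notin O$. Flipping the bit of $p_b$ restores the lineage it had under $w_\sigma$, since no bit of a selected allele was changed. This proves the last assertion.
\end{proof}

\begin{thm}[Determination by Profiles]\label{thm:local}
If $f:\Hn\to\mathbb{R}$ has the same $U$-profile as $\nu_J$ for every $U$ with $|U|\le2|J|+2$, then $f=\nu_J$.
\end{thm}
\begin{proof}
Let $\delta=f-\nu$. Taking the individuals from last to first, we show that $\delta$ does not depend on the bits in $M_p$. It will follow that $\delta$ is constant, and equality of the $\emptyset$-profiles then gives $\delta=0$.

If $p$ is closed, the origins of both its alleles are counted by $\nu$ whatever the bits in $M_p$ may be. So $\nu$ does not depend on these bits. By equality of the one-bit profiles, neither does $f$.

Let $p$ be open. By induction, $\delta=\delta(u,z)$ does not depend on $w$. By Lemma~\ref{lem:inactive}, it depends on $z$ only through the bits in $C(u)$, and $f$ and $\nu$ have the same $M_p$-profile. Equation~\eqref{eq:nu} shows that flipping one bit of $z$ changes $\nu$ by at most one. Equality of the one-bit profiles then gives
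\begin{equation}\label{eq:lip}
\text{flipping one bit of $z$ changes $f$ by at most one.}
\end{equation}
Write $\mathbf b$ for the vector $z$ with all bits equal to $b$. We must show that $\delta(u,\cdot)$ is constant for every $u$. This is immediate if $C(u)=\emptyset$.

\medskip\noindent\emph{At least two active meioses.}
Fix $C\subseteq M_p$ with $|C|\ge2$. By downward induction on $|C|$, assume that $\delta(u,\cdot)$ is constant whenever $C(u)\supsetneq C$. Choose $b$ such that $p_{1-b}$ is open.

Say that an $M_p$-table has a \emph{dip} if it depends only on $C$, takes a single value $\mu$ on all $z$ that are nonconstant on $C$, and takes the value $\mu-1$ at $\mathbf b$. Such a table depends on every bit of $C$. Let $z^*$ be $\mathbf b$ with one bit of $C$ flipped. When $C(u)=C$, equation~\eqref{eq:nu} shows that
\[
\nu(u,z^*,w)-\nu(u,\mathbf b,w)\in\{0,1\},
\]
and that $\nu(u,\cdot,w)$ has a dip exactly when this difference is one. By Lemma~\ref{lem:steer}(a), the difference is one for some $w=w^*(u)$. Applying~\eqref{eq:lip} there gives
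\begin{equation}\label{eq:sign}
\delta(u,z^*)\le\delta(u,\mathbf b)\qquad\text{whenever }C(u)=C.
\end{equation}

We claim that, for any $(u,w)$, a dip of $f(u,\cdot,w)$ implies a dip of $\nu(u,\cdot,w)$. A dip of $f$ requires $C\subseteq C(u)$. If the inclusion is strict, the two tables differ by a constant, and the claim holds. If $C(u)=C$, then~\eqref{eq:sign} gives $\nu(u,z^*,w)-\nu(u,\mathbf b,w)\ge1$, and again the claim holds. Since the $M_p$-profiles agree, dips have the same probability for $f$ and $\nu$. They therefore occur at exactly the same pairs $(u,w)$.

Now let $C(u)=C$. Both tables have a dip at $(u,w^*(u))$. Hence $\delta(u,\cdot)$ is constant, except possibly where $z$ equals $1-b$ throughout $C$. If $p_b$ is open, the same argument with $1-b$ in place of $b$ removes the exception. If $p_b$ is closed, then $o_b\in O$ always. Every table of $\nu$ with a dip then takes its value $\mu$ at the exceptional points as well. Each table of $f$ occurs as a table of $\nu$, so the same holds for $f$, and the exception is again removed.

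\medskip\noindent\emph{One active meiosis.}
For $g\in\{f,\nu\}$ put $D_g(u,w)=g(u,\mathbf1,w)-g(u,\mathbf0,w)$, and let
\[
d(u)=D_f(u,w)-D_\nu(u,w)=\delta(u,\mathbf1)-\delta(u,\mathbf0).
\]
We know that $d(u)=0$ unless $|C(u)|=1$, and it remains to prove that $d=0$. For uniformly random $(u,w)$, the variables $D_f$ and $D_\nu$ have the same distribution. When $|C(u)|=1$, we have $|D_f|\le1$ by~\eqref{eq:lip}, and
\[
D_\nu=[o_0\in O]-[o_1\in O],
\]
where brackets denote indicators. Hence, for every $u$,
\begin{equation}\label{eq:d}
\text{if some $w$ gives $o_b\in O$ and $o_{1-b}\notin O$, then }(-1)^bd(u)\le0 .
\end{equation}

Suppose first that $p$ has an ancestor in $J$. If $p$ has a closed allele, let that allele be $p_b$. Otherwise choose $p_b$ so that its lineage can enter a member of $J$. In both cases Lemma~\ref{lem:steer}(b) applies, with the same $b$ for every $u$. By~\eqref{eq:d}, the function $d$ never changes sign. Since $\bbE[d]=\bbE[D_f]-\bbE[D_\nu]=0$, we get $d=0$.

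Suppose now that no ancestor of $p$ is in $J$. Call $u$ \emph{$b$-exposed} if $o_b\in O$ for some $w$. We show that $d$ vanishes at all such $u$. If there are any, then $p_b$ is a meiosis by Lemma~\ref{lem:steer}(c). Let $\chi(u,w)$ indicate that flipping its bit changes $\nu(u,\mathbf b,w)$. Since $\delta$ does not depend on $w$, using $f$ in place of $\nu$ gives the same indicator. Equality of the $Z_p$-profiles yields $\bbE[\chi D_f]=\bbE[\chi D_\nu]$, that is,
\[
\bbE[\chi d]=0 .
\]
When $|C(u)|=1$, we have $\nu(u,\mathbf b,w)=|O|+[o_b\notin O]$, and $O$ does not depend on the bit of $p_b$. So, by Lemma~\ref{lem:steer}(c), $\chi(u,\cdot)$ is nonzero somewhere exactly when $u$ is $b$-exposed. For these $u$, the same lemma and~\eqref{eq:d} give $(-1)^bd(u)\le0$. All nonzero terms of $\bbE[\chi d]$ thus have the same sign, and so $d(u)=0$ for every $b$-exposed $u$.

If $|C(u)|=1$ and $u$ is neither $0$-exposed nor $1$-exposed, then $D_\nu(u,\cdot)=0$. We have therefore shown that $dD_\nu=0$ everywhere. Consequently $\bbE[d^2]=\bbE[D_f^2]-\bbE[D_\nu^2]=0$, which completes the induction.
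\end{proof}

We use the following results on vertex-colored graphs with $N$ vertices. A \emph{canonical form} assigns the same string to two graphs exactly when they are isomorphic. Generators of the automorphism group~\cite{Babai16,Mathon} and a canonical form~\cite{Babai19} can be computed deterministically in time $\exp((\log N)^{O(1)})$. If the color classes have bounded size, both can be computed in polynomial time~\cite{FHL,BL}.

\begin{thm}[Solution of the Maximum Isometry Group Problem]\label{thm:group}
For every pedigree and every set $I$, the automorphism group of $\Gamma$, acting on the literals, is $G$. In deterministic time $\exp((\log n)^{O(1)})$ one can compute
\begin{enumerate}
\item[(i)] generators of $G$, and
\item[(ii)] for any given $x\in\Hn$, a label $L(x)$ such that $L(x)=L(y)$ if and only if $x$ and $y$ lie in the same orbit of $G$.
\end{enumerate}
For any fixed bound on the number of generations, both running times are polynomial.
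\end{thm}
\begin{proof}
An automorphism of $\Gamma$ permutes the literals and respects complements, so it induces an isometry $T$. The edges identify the prefix and the last literal of each longer tuple. By induction on length, the automorphism acts on tuples by applying $T$ to each entry. Thus the automorphisms of $\Gamma$ correspond exactly to the isometries that preserve the colors of all tuples.

The profile of $\nu_J$ at $T\lambda$ equals the profile of $\nu_J\circ T$ at $\lambda$. So $T$ preserves the colors exactly when $\nu_J\circ T$ and $\nu_J$ have the same $U$-profiles for all $|J|\le3$ and $|U|\le8$. By Theorem~\ref{thm:local}, this means that $\nu_J\circ T=\nu_J$ for all these $J$. By~\eqref{eq:G}, it means that $T\in G$. Lemma~\ref{lem:compute} and the automorphism algorithm now give (i).

Let $\Gamma_x$ be $\Gamma$ with an extra mark on the colors of the literals $(e,x_e)$. The isomorphisms from $\Gamma_x$ to $\Gamma_y$ correspond to the elements of $G$ taking $x$ to $y$. Taking $L(x)$ to be the canonical form of $\Gamma_x$ gives (ii).

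Finally, suppose that every line of descent has at most $g$ individuals. The colors identify the bits on which no $\nu_J$ with $|J|\le3$ depends. The group $G$ is the direct product of the full isometry group on these bits and its restriction to the others, so we may omit them from $\Gamma$. The color of a remaining literal identifies a set $J$ with $|J|\le3$ for which $\nu_J$ depends on its bit. There are at most $3\cdot2^{g+1}$ such bits for a given $J$, since they belong to members of $J$ or their ancestors. The color of a tuple determines the colors of its entries. Hence every color class has size bounded in terms of $g$, and the polynomial-time algorithms apply.
\end{proof}

\section{Inequivalence}

Theorem~1 of~\cite{KK} says that every partition of $\Hn$ with the Markov property is the orbit partition of an isometry group. Its proof exchanges two vectors $x_1,x_2$ of one set by the translation $x\mapsto x\oplus x_1\oplus x_2$, but this translation need not preserve the sets of the partition. Equitable partitions with few symmetries are familiar from the theory of perfect codes~\cite{AS}. We show that the optimal partition of a pedigree can also fail to be an orbit partition.

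\begin{thm}[Ensembles Can Be Fewer than Orbits]\label{thm:gap}
For every $h\ge1$ there is a pedigree with self-fertilization and $n=8h$ meioses for which $k\le14^h$ and $\kappa\ge16^h$.
\end{thm}
\begin{proof}
First let $h=1$. A founder has two offspring, $X$ and $Y$, each by self-fertilization. They have a child $V$, who has a child $W$ with an unrelated founder. Let $I=\{X,Y,W\}$. Denote the bits of the alleles of $X$ by $a_0,a_1$, and those of $Y$ by $b_0,b_1$. Let $s$ and $t$ be the bits of the alleles that $V$ receives from $X$ and $Y$, and let $r$ be the bit of the allele that $W$ receives from $V$. The eighth bit has no effect on the emission distribution. Working modulo two, define
\[
\alpha=a_0+a_1,\qquad \beta=b_0+b_1,\qquad \eta=a_s+b_t=a_0+s\alpha+b_0+t\beta .
\]

Partition the vectors by the sixteen values of $(\alpha,\beta,\eta,r)$, and then forget $\eta$ when $\alpha=\beta=1$. This leaves fourteen sets. The individual $W$ carries allele $a_s$ of the first founder if $r=0$, and allele $b_t$ if $r=1$. Thus $(\alpha,\beta,\eta,r)$ determines the emission distribution. When $\alpha=\beta=1$, both $X$ and $Y$ carry both alleles of that founder, and $\eta$ does not matter. So the partition has the emission property.

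The two flips of $a_0$ and $a_1$ lead to $(\alpha+1,\beta,0,r)$ and $(\alpha+1,\beta,1,r)$, in some order, whatever the value of $\eta$. The flips of $b_0$ and $b_1$ behave in the same way with $\beta$ in place of $\alpha$. Flipping $s$ or $t$ adds $\alpha$ or $\beta$, respectively, to $\eta$. Flipping $r$ changes only $r$, and flipping the eighth bit changes nothing. The partition is therefore equitable, and $k\le14$.

We next show that every $T\in G$ preserves $\alpha,\beta,r$ and $\eta$. It preserves $\alpha=\nu_{\{X\}}-1$ and $\beta=\nu_{\{Y\}}-1$, and hence preserves each of the pairs of bits $\{a_0,a_1\}$ and $\{b_0,b_1\}$. It also preserves the integer-valued functions
\begin{align*}
\nu_{\{X,W\}}-\nu_{\{X\}}-1&=[\,r=1,\ \alpha=0,\ \eta=1\,],\\
\nu_{\{Y,W\}}-\nu_{\{Y\}}-1&=[\,r=0,\ \beta=0,\ \eta=1\,].
\end{align*}
The only bit that is constant on the support of the first function is $r$, so $r\circ T=r$. Thus neither $\eta$ nor $\eta\circ T$ depends on $r$. The two displayed functions now show that $\eta+\eta\circ T$ vanishes whenever $\alpha=0$ or $\beta=0$.

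Write $\eta+\eta\circ T$ as a multilinear polynomial over $\mathbb F_2$, in linear coordinates that include $\alpha$ and $\beta$. Every monomial contains $\alpha\beta$, and the degree is at most two. So this function is $0$ or $\alpha\beta$. In the original coordinates, $\alpha\beta$ contains the monomial $a_0b_0$. Neither $\eta$ nor $\eta\circ T$ does, because $s\circ T$ and $t\circ T$ are single bits, possibly complemented, outside $\{a_0,a_1,b_0,b_1\}$. Hence $\eta\circ T=\eta$, and $\kappa\ge16$.

For general $h$, take $h$ disjoint copies. The product of the fourteen-set partitions is equitable and has the emission property. The argument about $T$ is unaffected by additional bits, so it applies to each copy and gives $\kappa\ge16^h$.
\end{proof}

An isometry group whose orbits were the maximum ensembles of this pedigree would be contained in $G$, and so would have at least $16^h$ orbits. No such group exists. An algorithm for all pedigrees must therefore be prepared to merge orbits.

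\section{Bootstrapping with All Isometries}

The idea of starting from orbit representatives is taken from the bootstrap algorithm of~\cite{KK}. That algorithm uses a known subgroup and scans the hypercube. With the labels of Theorem~\ref{thm:group}, we can use the whole group and visit only representatives and their neighbors.

\subsection{Representatives}

Algorithm~\ref{alg:orbits} is a breadth-first search on the orbits. The labels already seen are kept in a balanced search tree.

\begin{algorithm}[ht]
\caption{OrbitQuotient, using $n\kappa+1$ evaluations of $L$}\label{alg:orbits}
\begin{algorithmic}
\REQUIRE the graph $\Gamma$
\ENSURE one representative of each orbit of $G$, and the sparse quotient matrix $B'$
\STATE store the zero vector under its label, and put it in a queue
\WHILE{the queue is not empty}
\STATE remove a vector $x$ from the queue
\FORALL{neighbors $y$ of $x$}
\STATE compute $L(y)$; if it is new, store $y$ under this label and put $y$ in the queue
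\STATE add one to the entry $B'_{L(x),L(y)}$, which is initially zero
\ENDFOR
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Maximal Ensemble}

The last step uses the following result~\cite{VF}. Suppose we are given a nonnegative $N\times N$ matrix with $E\ge N$ nonzero entries, and a partition of its indices. In $O(E\log N)$ operations one can find the coarsest refinement such that rows in the same set have equal sums over the columns of every set.

\begin{thm}[Solution of the Maximum Ensemble Problem]\label{thm:ensemble}
For every pedigree and every set $I$, the representatives, sizes and quotient matrix of the maximum ensemble partition can be computed deterministically in time
\[
\kappa\cdot\exp\bigl((\log n)^{O(1)}\bigr).
\]
Afterwards, the ensemble of any given vector can be found in time $\exp((\log n)^{O(1)})$. For any fixed bound on the number of generations, these times are $\kappa n^{O(1)}$ and $n^{O(1)}$.
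\end{thm}
\begin{proof}
If two orbits are adjacent, every vector in the first has a neighbor in the second. Since $\Hn$ is connected, Algorithm~\ref{alg:orbits} reaches every orbit. By Theorem~\ref{thm:group}, it stores exactly one vector from each, and it runs within the stated time. Its output $B'$ is the quotient matrix of the orbit partition and has at most $n\kappa$ nonzero entries.

Group the representatives by the values $(\nu_J)_{|J|\le3}$, and apply the lumping algorithm to $B'$ with this initial partition. A partition of $\Hn$ into unions of orbits is equitable exactly when it satisfies the row-sum condition for $B'$. By Lemma~\ref{lem:triples}, it has the emission property exactly when it refines the initial partition. The maximum ensembles are unions of orbits, so they are the sets returned. Since $\kappa\le2^n$, this step takes time $\kappa n^{O(1)}$.

Summing entries of $B'$ gives the quotient matrix $B$ of the ensembles. Counting the edges between two ensembles gives $|W_i|B_{ij}=|W_j|B_{ji}$. These equations along a spanning tree, together with $\sum_i|W_i|=2^n$, give the sizes. Finally, the ensemble of a vector $x$ is found by looking up $L(x)$.
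\end{proof}

\section{Running Times}

The table compares the bounds. Here $Q(n)=\exp((\log n)^{O(1)})$, and $k_0\ge\kappa$ is the number of orbits of a subgroup known in advance.

\begin{center}
\begin{tabular}{lll}
\hline
Method & Maximum isometry group & Maximum ensemble\\
\hline
Bounds stated in~\cite{KK} & relies on the equivalence & $O(n2^{2n})$ or $O(nk_02^n)$\\
General-purpose methods~\cite{Luks,DHS,VF} & $2^{O(n)}$ & $O(n^22^n)$\\
This paper & $Q(n)$ & $\kappa\,Q(n)$\\
This paper, bounded generations & $n^{O(1)}$ & $\kappa\,n^{O(1)}$\\
\hline
\end{tabular}
\end{center}

Any method that lists the orbits of an emission-preserving isometry group needs at least $\kappa$ steps. Theorem~\ref{thm:ensemble} is within a quasi-polynomial factor of this bound on every pedigree, and within such a factor of the output size whenever $k=\kappa$. On the pedigrees of Section~\ref{sec:example}, the entire construction takes quasi-polynomial time. General-purpose lumping takes exponential time there, even after the founder and chain reductions. When $\kappa$ is close to $2^n$, direct lumping remains the better choice.

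The output also suffices for a fast likelihood calculation. The matrix $P_\theta$ equals $q_\theta(A)$, where $q_\theta$ is the polynomial of degree at most $n$ with $q_\theta(n-2j)=(1-2\theta)^j$ for $0\le j\le n$. The reduced transition matrix is therefore $q_\theta(B)$. Since $B$ has at most $nk$ nonzero entries, the forward algorithm on $m$ sites needs $O(mn^2k)$ arithmetic operations and $mk$ evaluations of emission probabilities.

\section{Discussion}

Although the isometries of a pedigree are defined by conditions on $2^n$ vectors, they are determined by polynomially many statistics that can be computed from the pedigree. This covers isometries, such as the permutations of inbreeding loops in Section~\ref{sec:example}, that are not symmetries of the pedigree graph. No classification of the possible isometries is needed.

Our bounds are asymptotic. The polynomial in Lemma~\ref{lem:compute} has a large degree, and we have not implemented the algorithms. A practical version would need smaller profiles or a faster way to compute them.

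Two questions remain open. The first is whether $G$ can be found in polynomial time for pedigrees of unbounded depth. By Theorem~\ref{thm:group}, this problem is no harder than graph isomorphism. The second is whether $k=\kappa$ for all pedigrees with two sexes. Theorem~\ref{thm:gap} shows that a proof would have to use that restriction on the pedigree, and cannot follow from the Markov property alone.

\end{document}
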